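# OPTIMAL ACTIVATIONS FOR SHALLOW NEURAL TANGENT TRANSPORTS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) regime, a shallow network of width $m$ approximates a target by moving each node at most $B/(\epsilon\sqrt m)$ from its Gaussian initialization. This paper determines how small $B$ can be made by choosing the activation. The dimension $d\ge2$ is fixed, activations are 1-Lipschitz, and error is measured in $L_2$ over the unit ball. For targets which vary by at most $\epsilon$ over distances $\delta$ and are at most $\epsilon/\delta$ in size at the origin, the worst-case $B$ at error $2\epsilon$ has order $\epsilon\delta^{-d}$ for the ReLU, and order $\epsilon\delta^{-(d-1/2)}$ for the best activation at that scale. Moreover, one fixed activation is nearly best for *every* target: what any other activation achieves with cost $B$ and error $\epsilon$, it achieves with cost $O(B\,\ell(\log_2(2+B/\epsilon)))$ and error $2\epsilon$. For nondecreasing doubling $\ell$, such an activation exists if and only if $\sum_k\ell(k)^{-2}<\infty$. It can be taken to be an arbitrarily small random perturbation of the ReLU.

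## 1 Main result and overview

An *activation* is a 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$. Some such normalization is needed, since scaling up $\sigma$ scales down the movement. The networks studied here are

$$F(x)=\frac{\epsilon}{\sqrt m}\sum_{j=1}^m s_j\,\sigma\big((\tilde w_j+v_j)^\top\tilde x\big),\qquad \tilde x=(x,1),\tag{1.1}$$

with independent uniform signs $s_j$, standard Gaussian weights $\tilde w_j=(w_j,b_j)$, and increments $v_j$. Write $F_0$ for the network at $v=0$, and $F_{\rm lin}$ for its first-order expansion in $v$.

Ji, Telgarsky & Xian (2020) obtain the increments from a *transport mapping* $\mathcal T:\mathbb R^{d+1}\to\mathbb R^{d+1}$. If $v_j=s_j\mathcal T(\tilde w_j)/(\epsilon\sqrt m)$, then $F_{\rm lin}-F_0$ is an empirical average with mean

$$f_{\sigma,\mathcal T}(x):=\mathbb E_{\tilde w}\,\mathcal T(\tilde w)^\top\tilde x\;\sigma'(\tilde w^\top\tilde x).\tag{1.2}$$

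Both the movement and the sampling error are governed by $\|\mathcal T\|_\infty:=\sup_{\tilde w}\|\mathcal T(\tilde w)\|$.

For the ReLU and a target with continuity scale $\delta$, the submitted version of that paper states a bound with dependence $\delta^{-d}$ (its Theorem 1.3). The revised version gives $\delta^{-5(d+1)}$. The submission suggests that changing the activation costs constant factors, perhaps with a worse dependence on the accuracy. It closes by asking whether some activations are substantially better than others.

**Contribution.** This work answers that question for $\|\mathcal T\|_\infty$, in each fixed dimension $d\geq 2$.

- The exponent $d$ can be lowered to $d-\frac12$, and no further. The lower bound holds for every activation and every initialization law. Activations whose derivative has bounded variation, including all convex ones, cannot beat $d$.
- One activation simulates all others, on all targets, with overhead slightly above $\sqrt{\log(B/\epsilon)}$. The possible overheads are characterized by a series test. For the ReLU, the overhead is at least polynomial.
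- Bounded transports yield actual networks (1.1) of polynomial width, even when $\sigma'$ is merely bounded.

### 1.1 Main result

Throughout, $d\ge2$, $P$ is uniform on the unit ball, $\sigma_{\rm r}$ is the ReLU, and $G_r$ is the density of $\mathcal N(0,r^2I)$. The symbol $\sigma'$ denotes a Borel version of the derivative bounded by 1. Positive constants $c,C$ depend only on $d$, and on $\ell$ and $\gamma$ where these appear. Define

$$B_\sigma(f,\epsilon):=\inf\big\{\|\mathcal T\|_\infty:\ \|f-f_{\sigma,\mathcal T}\|_{L_2(P)}\le\epsilon\big\}.$$

Let $\mathcal C(\epsilon,\delta)$ consist of the continuous $f$ on the ball with $|f(0)|\le\epsilon/\delta$ and with $|f(x)-f(y)|\le\epsilon$ whenever $\|x-y\|\le\delta$. The normalized worst-case cost

$$M_\sigma(\delta):=\sup_{f\in\mathcal C(\epsilon,\delta)}B_\sigma(f,2\epsilon)/\epsilon$$

does not depend on $\epsilon$, by scaling.

**Theorem 1.3.** *For all $\delta$ below a constant depending on $d$:*

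1. *$M_{\sigma_{\rm r}}(\delta)\le C\delta^{-d}$, and $M_\sigma(\delta)\ge c\,\delta^{-d}/(1+V)$ whenever $\sigma'$ has total variation $V<\infty$.*
2. *$c\,\delta^{-(d-1/2)}\le\inf_\sigma M_\sigma(\delta)\le C\delta^{-(d-1/2)}$, where the infimum is over all activations.*

In the second part, the activation may depend on $\delta$. The next theorem describes what a single activation can do.

**Theorem 1.4.** *Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\sup_t\ell(2t)/\ell(t)<\infty$. The following are equivalent.*

1. *$\sum_{k\ge1}\ell(k)^{-2}<\infty$.*
2. *Some activation $\sigma$ satisfies $M_\sigma(\delta)\le C\delta^{-(d-1/2)}\,\ell(\log_2(1/\delta))$ for all $\delta\le1/2$.*
3. *Some activation $\sigma$ satisfies, for every activation $\tau$, every $f\in L_2(P)$, and every $\epsilon>0$ with $B:=B_\tau(f,\epsilon)<\infty$,*
$$B_\sigma(f,2\epsilon)\le C\,B\;\ell\big(\log_2(2+B/\epsilon)\big).$$

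*When these hold, for any $\gamma\in(0,1]$ there is one nondecreasing $\sigma$, with $|\sigma-\sigma_{\rm r}|\le\gamma$ and $|\sigma'-\sigma_{\rm r}'|\le\gamma$, which satisfies 2 and 3 in every dimension $d\ge2$. For $h\in L_2(\mathbb R^d)$ and $r\le1/2$, it also represents $h*G_r$ exactly on the ball with*
$$\|\mathcal T\|_\infty\le C\|h\|_{L_2}\,r^{-(d-1/2)}\,\ell(\log_2(1/r)).$$

Thus overhead $\sqrt{\log}\cdot\log\log$ is attainable, and overhead $\sqrt{\log}$ is not. The proof also shows that converting to the ReLU can require overhead $c(B/\epsilon)^{1/(2d-1)}$.

The rest of the paper is arranged as follows.

- Section 2 gives the lower bound, a regularity property shared by all bounded transports, and the passage to finite width.
- Section 3 constructs the activation and its transports.
- Section 4 lists open problems, and Appendix A contains all proofs.

### 1.2 Further related work

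**Approximation literature.** The closest work is Ji et al. (2020), from which the transport formalism, the scaling, and the use of Gaussian smoothing are taken. Sup-norm constraints on random feature densities go back to Rahimi & Recht (2008). Decomposing a target by direction is standard in ridgelet and Radon analysis (Candès, 1999; Ongie et al., 2020).

He & Tian (2026) give sharp Sobolev embeddings for threshold and ReLU-power features with $L_p$ densities, $1<p<\infty$. For thresholds, their sufficient smoothness $\frac{d+1}2+(d-1)|\frac1p-\frac12|$ tends to $d$ as $p\to\infty$. The ReLU exponent in Theorem 1.3 is therefore the expected one, and serves here as a baseline. The lower bound below uses plane waves as hard targets, as in Barron (1993), and the concentration of a ridge function's spectrum near a line, as in Eldan & Shamir (2016).

Maiorov & Pinkus (1999) construct one activation which matches arbitrary ridge functions up to a constant factor in width. Their weights are unrestricted. Theorem 1.4 is an analogue in which the weights stay near a random initialization.

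**Optimization literature.** The NTK was introduced to analyze gradient descent (Jacot et al., 2018). The activation has since been studied through the kernel's smallest eigenvalue (Panigrahi et al., 2020), designed to realize a prescribed kernel (Simon et al., 2022), and optimized for random feature regression (Wang & Bento, 2023). These works concern quadratic quantities, which do not control the largest movement of a node.

**Geometric tools.** Bounded coefficients are obtained by duality from an embedding of a Euclidean space into $L_1$. This idea is due to Kashin (1977); see also Lyubarskii & Vershynin (2010). The embedding is proved by the concentration and net method of Figiel et al. (1977). Here, however, all coordinates of the embedding must be translates and dilates of one bounded function, which has to work at all scales. The square-summability condition resembles the theorem of de Leeuw et al. (1977) on Fourier coefficients of continuous functions.

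## 2 Transports for an arbitrary activation

The Fourier transform is $\hat u(\xi)=\int u(x)e^{-i\xi^\top x}dx$. A bounded ridge function on the ball has bounded energy, and its spectrum lies near a line. By Cauchy–Schwarz, its Fourier $L_1$ mass in a shell of radius $2^k$ is $O(2^{k/2})$, whereas the shell has volume of order $2^{kd}$. Some plane wave must therefore correlate poorly with the features.

**Lemma 2.1.** *There is $c_0\in(0,1]$, depending only on $d$, with the following property. Let $\sigma$ be any activation, and let $\tilde w$ in (1.2) have any probability law. There are $\alpha_k>0$ with $\sum_{k\ge0}\alpha_k^2\le1$, and vectors $\xi_k$ with $2^k\le\|\xi_k\|\le2^{k+1}$, such that*
$$B_\sigma\big(\cos(\xi_k^\top\cdot),c_0\big)\ge c\,2^{k(d-1/2)}/\alpha_k .$$
*If $\sigma'$ has total variation $V$, the left side is also at least $c\,2^{kd}/(1+V)$.*

The proof also covers $F_{\rm lin}-F_0$ at every finite width, with increments that may depend on the whole initialization.

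To describe individual targets, write $w=\rho\theta$ with $\theta$ uniform on the sphere. The pair $(\rho,b)$ is independent of $\theta$, with density $p(\rho,b)\propto\rho^{d-1}e^{-(\rho^2+b^2)/2}$. Then

$$f_{\sigma,\mathcal T}(x)=\mathbb E_\theta\,U_\theta(\theta^\top x)^\top\tilde x,\qquad U_\theta(t):=\iint\mathcal T(\rho\theta,b)\,\sigma'(\rho t+b)\,p(\rho,b)\,d\rho\,db.\tag{2.2}$$

Call the functions $U_\theta$ *profiles*. Since $\theta^\top x$ has bounded density under $P$, Minkowski's inequality gives, for any family of profiles,

$$\big\|\mathbb E_\theta\,U_\theta(\theta^\top x)^\top\tilde x\big\|_{L_2(P)}\le C\sup_\theta\|U_\theta\|_{L_2[-1,1]}.\tag{2.3}$$

However rough the activation is, averaging over $\rho$ gives each profile half a derivative. Let $\Delta_k$ be the Fourier projection onto $D_k$, where $D_0=\{|\xi|<1\}$ and $D_k=\{2^{k-1}\le|\xi|<2^k\}$ for $k\ge1$.

**Lemma 2.4.** *Let $\sigma$ be an activation, let $|\mu|\le Bp$, and put $u^\beta(t):=\iint\mu(\rho,b)\,\sigma'(\rho t+b+\beta)\,d\rho\,db$. On $[-1,1]$, $u^0$ agrees with a function $u\in L_2(\mathbb R)$, depending linearly on $\mu$, such that*
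$$\sum_{k\ge0}2^{k/2}\|\Delta_ku\|_2\le CB.$$
*Moreover, $\|u^\beta-u^0\|_{L_2[-1,1]}\le CB\sqrt\beta$ for $0\le\beta\le1$.*

For the ReLU, one compares $F$ with $F_{\rm lin}$ by counting the nodes whose derivative changes. For a rough activation, the derivative can change at a constant fraction of the nodes. Lemma 2.4 allows the transport to be smoothed instead.

**Lemma 2.5.** *Let $\sigma$ be an activation, $\|\mathcal T\|_\infty\le B$, $0<\epsilon\le B$, and $m\ge36(B/\epsilon)^8$. There are increments with $\max_j\|v_j\|\le B/(\epsilon\sqrt m)$ such that*
$$\mathbb E\|F-f_{\sigma,\mathcal T}\|_{L_2(P)}^2+\mathbb E\|F_{\rm lin}-f_{\sigma,\mathcal T}\|^2_{L_2(P)}\le C\epsilon^2 .$$

## 3 Constructing the activation and its transports

The aim is a near converse to Lemma 2.4: an activation for which slightly more than half a derivative suffices for a bounded representation.

### 3.1 A random perturbation of the ReLU

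Fix $a_k\ge0$ with $\sum_{k\ge0}a_k^2\le1$. Let $\psi_k$ take an independent uniform sign on each of the $2^k$ dyadic intervals of length $2^{-k}$ in $[0,1]$, independently over $k$. Define

$$X:=\frac1{12}\sum_ka_k\psi_k,\qquad \phi:=\frac{1+\sin X}{2}\,\mathbf 1_{[0,1]},\qquad \sigma(z):=\sigma_{\rm r}(z)+\gamma\int_0^z\phi(s+10)\,ds.\tag{3.1}$$

The series converges in mean square. The function $\sigma$ is a nondecreasing activation. It and its derivative are within $\gamma$ of those of the ReLU, and the derivatives differ only on $[-10,-9]$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=[1,2]\times\mathbb T$, both with Lebesgue measure. For a complex trigonometric polynomial $q$, put

$$V_\phi q(\rho,y):=\int_0^1\phi(s)\,q(s/\rho-y)\,ds.$$

**Lemma 3.2.** *There are absolute constants $c>0$, $k_0$, and $\kappa\le1/32$, with $\kappa2^{k_0}$ a positive integer, such that the following holds with probability at least $1/2$. For every $N=2^k\ge2^{k_0}$, every integer $n_0$ with $N/8\le|n_0|\le N/4$, and every $q$ with frequencies in $\{n:|n-n_0|\le2\kappa N\}$,*
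$$\|V_\phi q\|_{L_1(\Omega)}\ge c\,a_kN^{-1/2}\|q\|_2 .$$

The dilations drive the proof. For fixed $\rho$, the polynomial $q$ sees only a narrow band of $\phi$. As $\rho$ varies it sees a whole octave, which gives failure probability $e^{-cN}$. This beats a union bound over a net of size $C^{\kappa N}$. The sine keeps $\phi$ bounded while leaving it affine in the signs of any one level.

From now on, $\sigma$ denotes the activation provided by the following dual statement.

**Lemma 3.3.** *Given $(a_k)$ and $\gamma$, there is an activation $\sigma$ of the form (3.1), built from a possibly different sequence, with the following property. For every real $u\in H^1(\mathbb R)$ and every $k$ with $a_k>0$, there is $\mu$ supported in $[1,2]\times[-20,20]$ such that*
$$u(t)=\iint\mu(\rho,b)\,\sigma'(\rho t+b)\,d\rho\,db\quad(|t|\le1),\qquad \|\mu\|_\infty\le C\,\frac{2^{k/2}}{a_k}\big(\|u\|_2+2^{-k}\|u'\|_2\big).$$
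*Here $C$ depends only on $\gamma$. If $u$ depends measurably on a parameter, $\mu$ can be chosen jointly measurable.*

A family of such densities, one for each direction and coordinate, defines a transport through

$$\mathcal T(\rho\theta,b):=\mu_\theta(\rho,b)/p(\rho,b).\tag{3.4}$$

This loses a factor depending only on $d$, because $p$ is bounded below on $[1,2]\times[-20,20]$.

### 3.2 Transports for smooth functions

Radon inversion spends $d-1$ derivatives to split a target into profiles. Lemma 3.3 spends another half derivative, where the ReLU spends a whole one.

**Lemma 3.5.** *For every $f\in H^d(\mathbb R^d)$ and every $k$ with $a_k>0$, there is a transport moving only the biases such that $f_{\sigma,\mathcal T}=f$ on the ball and*
$$\|\mathcal T\|_\infty\le C\,\frac{2^{k/2}}{a_k}\big(\|f\|_{H^{d-1}}+2^{-k}\|f\|_{H^d}\big).$$

Continuous targets are handled by smoothing them first.

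### 3.3 Converting from another activation

Lemmas 2.4 and 3.3 carry the same weight $2^{k/2}$. Profiles produced by any activation can therefore be rebuilt with $\sigma$, one octave at a time.

**Lemma 3.6.** *Let $\tau$ be an activation, $\|\mathcal T\|_\infty\le B$, and $a_0,\dots,a_K>0$. There is a transport $\mathcal T'$ with*
$$\|\mathcal T'\|_\infty\le\frac{CB}{\min_{k\le K}a_k},\qquad \|f_{\sigma,\mathcal T'}-f_{\tau,\mathcal T}\|_{L_2(P)}\le CB\,2^{-K/2}.$$

## 4 Open problems

The constants here are poor in high dimension, since the construction uses only nodes with $1\le\|w\|\le2$. Is there an activation whose conversion overhead is polynomial in both $d$ and $\log(B/\epsilon)$?

The activation is random, and its transports come from duality. An explicit example would be interesting, as would the smallest width at which Lemma 2.5 holds. Finally, these results concern approximation only. It is open whether gradient descent with such an activation finds weights with comparably small maximal movement.

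## A Deferred proofs

**Proof of Lemma 2.1.** Fix a smooth $\chi\ge0$ supported in the unit ball, with $\hat\chi\ge0$ and $\int\chi\,dP=1$. A normalized self-convolution of a small even bump will do. Set $c_0:=1/(4\|\chi\|_{L_2(P)})$ and $e_\xi(x):=\cos(\xi^\top x)$.

Since $\hat\chi\ge0$, we have $\int\chi e_\xi^2\,dP\ge1/2$. Hence $\|f_{\sigma,\mathcal T}-e_\xi\|_{L_2(P)}\le c_0$ implies

$$\frac14\le\int\chi e_\xi f_{\sigma,\mathcal T}\,dP\le\|\mathcal T\|_\infty\,\mathbb E\,Q_{\tilde w}(\xi),\qquad Q_{\tilde w}(\xi):=\Big\|\int\chi e_\xi\,\tilde x\,\sigma'(\tilde w^\top\tilde x)\,dP\Big\|.\tag{A.1}$$

Write $w=\rho\theta$, with $\theta$ arbitrary if $w=0$, and let $\varphi(t):=\sigma'(\rho t+b)\mathbf 1[|t|\le1]$. Parseval's identity in the direction $\theta$ and the rapid decay of $\widehat{\chi\tilde x}$ give

$$Q_{\tilde w}(\xi)\le C\int|\hat\varphi(\omega)|\,(1+\|\xi-\omega\theta\|)^{-d-2}\,d\omega .$$

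Let $A_k:=\{2^k\le\|\xi\|<2^{k+1}\}$ and $W_k(\omega):=\int_{A_k}(1+\|\xi-\omega\theta\|)^{-d-2}d\xi$. This function does not depend on $\theta$, and

$$\sum_kW_k\le C,\qquad W_k(\omega)\le C\big(1+\operatorname{dist}(|\omega|,[2^k,2^{k+1}])\big)^{-2}.$$

Averaging over $A_k$ yields some $\xi_k\in A_k$ with

$$\mathbb E\,Q_{\tilde w}(\xi_k)\le C2^{-kd}\,\mathbb E\int|\hat\varphi|W_k\le C2^{-k(d-1/2)}\Big(\mathbb E\int|\hat\varphi|^2W_k\Big)^{1/2}.$$

The last step uses Cauchy–Schwarz and $\int W_k\le C2^k$. The quantities in parentheses have sum at most $C\,\mathbb E\|\varphi\|_2^2\le C$. Take $\alpha_k$ to be their square roots plus $2^{-k}$, divided by a suitable constant. Then (A.1) gives the first claim.

If $\sigma'$ has variation $V$, then $|\hat\varphi(\omega)|\le C(1+V)/(1+|\omega|)$. Hence $\int|\hat\varphi|W_k\le C(1+V)$, which gives the second claim.

At finite width, Markov's inequality gives $m^{-1}\sum_jQ_{\tilde w_j}(\xi_k)\le10\,\mathbb EQ_{\tilde w}(\xi_k)$ with probability at least $0.9$. On that event, the same lower bounds, divided by 10, hold for $\epsilon\sqrt m\max_j\|v_j\|$ whenever $F_{\rm lin}-F_0$ is within $c_0$ of $e_{\xi_k}$. ∎

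**Proof of Lemma 2.4.** Partition the half-plane into boxes $Q=[R,2R)\times[j,j+1)$, with $R\in2^{\mathbb Z}$ and $j\in\mathbb Z$. Let $p_Q:=\sup_Qp$. Since $d\ge2$, we have $p\le C\rho\,e^{-(\rho^2+b^2)/4}$, and so $\sum_Q(1+R)^2p_Q\le C$. It therefore suffices to prove both bounds for $\mu$ supported in one box, with $B(1+R)^2p_Q$ in place of $B$.

Let $\varphi:=\sigma'\,\mathbf 1_{[j-2R-1,\,j+2R+2]}$. Replacing $\sigma'$ by $\varphi$ does not change $u^\beta$ on $[-1,1]$. Let $u$ be the resulting function on $\mathbb R$ for $\beta=0$. Note that

$$\|\varphi\|_1,\ \|\varphi\|_2^2\le4R+3,\qquad\|\mu\|_1\le BRp_Q,\qquad\|\mu\|_2\le B\sqrt R\,p_Q .$$

With $m_\rho(\omega):=\int\mu(\rho,b)e^{i\omega b}db$,

$$\hat u(\xi)=\int_R^{2R}\rho^{-1}\hat\varphi(\xi/\rho)\,m_\rho(\xi/\rho)\,d\rho .$$

The bound $|\hat u|\le\|\varphi\|_1\|\mu\|_1/R$ handles the term $k=0$. For the others, Cauchy–Schwarz and the substitution $\omega=\xi/\rho$ give

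$$|\xi|\,|\hat u(\xi)|^2\le\Big(\int_{|\xi|/2R\le|\omega|\le|\xi|/R}|\hat\varphi(\omega)|^2d\omega\Big)\,Y(\xi),\qquad Y(\xi):=\int_R^{2R}|m_\rho(\xi/\rho)|^2d\rho.\tag{A.2}$$

By Plancherel, $\int Y\le4\pi R\|\mu\|_2^2$. For $\xi\in D_k$, the first factor in (A.2) is at most

$$x_k^2:=\int_{2^{k-2}/R\le|\omega|\le2^k/R}|\hat\varphi|^2,\qquad\text{where}\quad\sum_kx_k^2\le4\pi\|\varphi\|_2^2.$$

Consequently,

$$\sum_{k\ge1}2^{k/2}\|\Delta_ku\|_2\le C\sum_{k\ge1}x_k\Big(\int_{D_k}Y\Big)^{1/2}\le C\sqrt R\,\|\varphi\|_2\|\mu\|_2\le CB(1+R)^2p_Q.$$

For $u^\beta-u^0$, the function $\hat\varphi$ is multiplied by $e^{i\beta\omega}-1$. On the range in (A.2), this multiplier has squared modulus at most $2\beta|\xi|/R$. Dividing (A.2) by $|\xi|$ and integrating bounds the $L_2$ norm of the difference by $C\sqrt\beta\,\|\varphi\|_2\|\mu\|_2$, as required. ∎

**Proof of Lemma 2.5.** Put $\beta:=(\epsilon/B)^2$ and $h:=1/(\epsilon\sqrt m)$, and define

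$$\bar{\mathcal T}(w,b):=\frac1\beta\int_0^\beta\mathcal T(w,b-z)\,dz,\qquad v_j:=s_jh\,\bar{\mathcal T}(\tilde w_j).$$

The map $\bar{\mathcal T}$ is bounded by $B$ and is $(2B/\beta)$-Lipschitz in $b$.

In the integral defining $f_{\sigma,\bar{\mathcal T}}$, substitute $b\mapsto b+z$. This shifts the Gaussian density, which changes by at most $C\beta$ in $L_1$. It also shifts the argument of $\sigma'$ by $z$. Lemma 2.4 and (2.3) then give

$$\|f_{\sigma,\bar{\mathcal T}}-f_{\sigma,\mathcal T}\|_{L_2(P)}\le CB\sqrt\beta=C\epsilon.$$

Fix $x$ in the ball. We have $\mathbb EF_0(x)^2\le2\epsilon^2$. Both $F(x)-F_0(x)$ and $F_{\rm lin}(x)-F_0(x)$ are averages of $m$ independent terms bounded by $\sqrt2B$, so their variances are at most $2B^2/m\le\epsilon^2$. The second has mean $f_{\sigma,\bar{\mathcal T}}(x)$. It remains to compare the two means.

Fix $w$ as well. Let $\zeta(b):=\bar{\mathcal T}(w,b)^\top\tilde x$, let $g$ be the standard normal density, and set

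$$I(\eta):=\int\sigma'\big(w^\top x+b+\eta\zeta(b)\big)\,\zeta(b)g(b)\,db .$$

The conditional mean of $F_{\rm lin}-F_0$ is $I(0)$. By the fundamental theorem of calculus, that of $F-F_0$ is the average of $I(\eta)$ over $|\eta|\le h$.

The assumption on $m$ gives $|\eta\zeta'|\le1/2$ and $|\eta\zeta|\le1$. Thus $b\mapsto b+\eta\zeta(b)$ is a bi-Lipschitz bijection of $\mathbb R$. Making this substitution in $I(0)$ gives

$$|I(\eta)-I(0)|\le\int\big|(\zeta g)(b+\eta\zeta(b))\,(1+\eta\zeta'(b))-(\zeta g)(b)\big|\,db\le\frac{ChB^2}{\beta}\le C\epsilon.$$

The middle inequality uses $|\zeta|\le\sqrt2B$, $|\zeta'|\le3B/\beta$, and the integrability of $b\mapsto\sup_{|z|\le1}(g+|g'|)(b+z)$. ∎

**Proof of Lemma 3.2.** All constants in this proof are absolute. Two standard facts about uniform signs $z\in\{\pm1\}^N$ are used.

- Khintchine's inequality: $\mathbb E|\sum_iz_it_i|\ge c(\sum_i|t_i|^2)^{1/2}$ for complex $t_i$.
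- The convex concentration inequality of Talagrand (1995): if $\Phi:\mathbb R^N\to\mathbb R$ is convex and $L$-Lipschitz, then $\Pr[|\Phi(z)-\mathbb E\Phi(z)|\ge t]\le Ce^{-ct^2/L^2}$.

Fix $k$ with $a_k>0$, fix $n_0$, and let $E$ be the space of polynomials $q$ in the statement. Its frequencies satisfy $N/16\le|n|\le N/2$, and its complex dimension is at most $5\kappa N$.

*Step 1: an upper bound.* For any $\varphi\in L_2[0,1]$ and $q=\sum_nq_ne^{int}\in E$,

$$V_\varphi q(\rho,y)=\sum_nq_n\,\hat\varphi(-n/\rho)\,e^{-iny}.$$

The substitution $\omega=n/\rho$ gives $\int_1^2|\hat\varphi(-n/\rho)|^2d\rho\le8\pi\|\varphi\|_2^2/|n|$. By Parseval in $y$,

$$\|V_\varphi q\|_1\le\sqrt{2\pi}\,\|V_\varphi q\|_2\le CN^{-1/2}\|\varphi\|_2\|q\|_2.\tag{A.3}$$

*Step 2: isolating level $k$.* Let $X_k:=X-a_k\psi_k/12$, which is independent of $\psi_k=\sum_Iz_I\mathbf 1_I$. Condition on the other levels, and assume $\|X_k\|_2\le1/4$. On $[0,1]$, the addition formula gives $\phi=\phi^0+\phi^1$, where

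$$\phi^0:=\tfrac12\big(1+\cos(a_k/12)\sin X_k\big),\qquad\phi^1:=\tfrac12\sin(a_k/12)\,g\,\psi_k,\qquad g:=\cos X_k .$$

Here $|g|\le1$ and $\|1-g\|_2\le1/4$. Put $\lambda:=\sin(a_k/12)/(2\sqrt N)$, and define a norm on $E$ by

$$\|q\|_*:=\|V_{\phi^0}q\|_1+\lambda\|q\|_2 .$$

This norm does not depend on $z$. By (A.3), $\|V_\phi q\|_1\le C_1\|q\|_*$ for every choice of signs, with $C_1\geq 1$.

*Step 3: the mean.* Let $q_{\rho,y}(s):=q(s/\rho-y)$. Let $\Pi$ average over the dyadic intervals of length $1/N$, and set $H(\rho,y):=\|\Pi(g\,q_{\rho,y})\|_{L_2[0,1]}$. Khintchine's inequality at each $(\rho,y)$ gives

$$\mathbb E\|V_{\phi^1}q\|_1\ge c\lambda\int_\Omega H .$$

Consider three functions in $L_2(\Omega\times[0,1])$, integrating over $y$ first.

- The function $q_{\rho,y}(s)$ has norm $\|q\|_2$.
- The function $(1-g)q_{\rho,y}$ has norm $\|1-g\|_2\|q\|_2\le\|q\|_2/4$.
- The function $(1-\Pi)q_{\rho,y}$ has norm at most $\|q'\|_2/N\le\|q\|_2/2$, by Poincaré's inequality on each interval.

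Hence $\|H\|_{L_2(\Omega)}\ge\|q\|_2/4$. Also $H\le\sqrt2\|q\|_2$ pointwise, so $\int H\ge\|q\|_2/(16\sqrt2)$.

Jensen's inequality and the symmetry of $\phi^1$ now give

$$\mathbb E\|V_\phi q\|_1\ge\max\big\{\|V_{\phi^0}q\|_1,\ \mathbb E\|V_{\phi^1}q\|_1\big\}\ge c_1\|q\|_* .$$

*Step 4: concentration and a net.* Regard $\|V_{\phi^0+\phi^1}q\|_1$ as a convex function of $z\in\mathbb R^N$. Since $\|g\sum_Iz_I\mathbf 1_I\|_2\le N^{-1/2}\|z\|$, (A.3) bounds its Lipschitz constant by $CN^{-1/2}\lambda\|q\|_2\le CN^{-1/2}\|q\|_*$. Therefore

$$\Pr\big[\|V_\phi q\|_1<\tfrac12c_1\|q\|_*\big]\le Ce^{-c_2N}.$$

The unit sphere of $(E,\|\cdot\|_*)$ has a $c_1/(4C_1)$-net of size at most $(12C_1/c_1)^{10\kappa N}$. None of $c_1,C_1,c_2$ depends on $\kappa$. Choose $\kappa$ to be a power of two so small that this size is at most $e^{c_2N/2}$.

Outside an event of probability $Ce^{-c_2N/2}$, the lower bound holds on the whole net. The upper bound of Step 2 then extends it to all of $E$:

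$$\|V_\phi q\|_1\ge\tfrac14c_1\|q\|_*\ge c\,a_kN^{-1/2}\|q\|_2.$$

*Step 5: all levels.* Since $\mathbb E\|X\|_2^2\le1/144$, the event $\|X\|_2\le1/6$ has probability at least $3/4$. It implies $\|X_k\|_2\le1/4$ for every $k$. A union bound over $k$ and $n_0$ bounds the total failure probability by

$$\frac14+\sum_{k\ge k_0}C2^ke^{-c_22^k/2}.$$

This is at most $1/2$ for large $k_0$. ∎

**Proof of Lemma 3.3.** There is nothing to prove if $(a_k)$ vanishes. Otherwise, replace $a_k$ by

$$\frac{\sum_{j\ge0}2^{-|j-k|/4}a_j}{\sum_{j\in\mathbb Z}2^{-|j|/4}}.$$

By Young's inequality, the squares still sum to at most 1, and no term shrinks by more than a constant factor. The new sequence is positive and satisfies $a_j\ge2^{-|j-k|/4}a_k$. Fix $\phi$ satisfying Lemma 3.2 for this sequence, and define $\sigma$ by (3.1).

*Step 1: reduction to the circle.* Let $\phi_\rho$ be the $2\pi$-periodization of $t\mapsto\phi(\rho t)$. For $T\in L_\infty(\Omega)$, define

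$$ST(t):=\int_\Omega\rho\,T(\rho,y)\,\phi_\rho(t+y)\,d\rho\,dy,\qquad\text{so that}\quad\int_{\mathbb T}q\,ST=\int_\Omega T\,V_\phi q.$$

For $|t|\le1$ and $|y|\le\pi$, we have $t+y\in(1-2\pi,2\pi)$ and $\rho(t+y)<10$. Hence, up to a null set,

$$\phi_\rho(t+y)=\gamma^{-1}\sigma'(\rho t+\rho y-10).$$

The substitution $b=\rho y-10$ writes $ST$ on $[-1,1]$ in the required form, with $\|\mu\|_\infty\le\|T\|_\infty/\gamma$.

*Step 2: one octave.* Let $N=2^j\ge2^{k_0}$ and $L=\kappa N$. Suppose that a trigonometric polynomial $v$ has frequencies in $\{|n-n_0|\le L\}$, where $N/8\le|n_0|\le N/4$.

Consider the functional $V_\phi q\mapsto\int qv$, for $q$ with frequencies in $\{|n+n_0|\le2L\}$. By Lemma 3.2, it is well defined on a subspace of $L_1(\Omega)$ and has norm at most $C\sqrt N\|v\|_2/a_j$. Hahn–Banach gives $T$, with this bound on $\|T\|_\infty$, such that $ST$ and $v$ have the same Fourier coefficients on $\{|n-n_0|\le2L\}$.

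The remaining coefficients are removed by a filter. Let $J$ be the de la Vallée Poussin kernel modulated to frequency $n_0$. It has $\|J\|_1\le3$, and convolution with $J$ preserves frequencies with $|n-n_0|\le L$ and kills those with $|n-n_0|\ge2L$. Thus

$$v=J*ST=S\tilde T,\qquad\tilde T(\rho,y):=\int_{\mathbb T}J(z)\,T(\rho,y+z)\,dz,\qquad\|\tilde T\|_\infty\le3\|T\|_\infty .$$

The octave $\{N/8\le|n|<N/4\}$ splits into $O(1/\kappa)$ such bands. Therefore every $v$ with frequencies in this octave equals $ST$ for some $T$ with $\|T\|_\infty\le C2^{j/2}\|v\|_2/a_j$.

*Step 3: summing.* Let $M:=\|u\|_2+2^{-k}\|u'\|_2$. Fix a smooth cutoff $\chi$ which equals 1 on $[-1,1]$ and is supported in $[-2,2]$. Regard $\chi u$ as a function on $\mathbb T$. Split its absolutely convergent Fourier series as $u_{\rm low}+\sum_{j\ge k_0}u_j$, using the octaves of Step 2.

Then $\|u_j\|_2\le CM\min\{1,2^{k-j}\}$. The densities representing the $u_j$ have sup norms summing to at most

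$$\frac{CM}{a_k}\sum_j2^{j/2}\,2^{|j-k|/4}\min\{1,2^{k-j}\}\le\frac{CM2^{k/2}}{a_k}.$$

The polynomial $u_{\rm low}$ has bounded degree, so its $C^1$ norm is at most $CM$. It is represented using the kink of the ReLU. Indeed, for any $v\in C^1$ and $|t|\le1$,

$$v(t)=\int_1^2\!\!\int\rho^{-1}(\chi v)'(-b/\rho)\,\sigma_{\rm r}'(\rho t+b)\,db\,d\rho.\tag{A.4}$$

Only arguments with $|\rho t+b|\le6$ occur here, and on these $\sigma'=\sigma_{\rm r}'$. Adding all the densities and taking real parts gives $\mu$.

*Measurability.* By homogeneity, assume $M=1$ for each parameter value. A measurable map into the unit sphere of a separable Banach space is a sum of countably valued measurable maps whose sup norms sum to at most 2. Choose a density for each of the countably many values, and add. ∎

**Proof of Lemma 3.5.** After multiplying by a smooth cutoff, assume $f$ is supported in the ball of radius 2. Fourier inversion in polar coordinates gives

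$$f(x)=\mathbb E_\theta\,u_\theta(\theta^\top x),\qquad\hat u_\theta(\omega)=c_d|\omega|^{d-1}\hat f(\omega\theta).\tag{A.5}$$

Here $\omega\mapsto\hat f(\omega\theta)$ is the Fourier transform of $R_\theta f(t):=\int_{\theta^\top x=t}f$. For $g$ supported in the ball of radius 2, Cauchy–Schwarz on each slice gives $\|R_\theta g\|_2\le C\|g\|_2$. Applying this to the derivatives of $f$ of orders $d-1$ and $d$ in the direction $\theta$ gives

$$\|u_\theta\|_2\le C\|f\|_{H^{d-1}},\qquad\|u_\theta'\|_2\le C\|f\|_{H^d}.$$

Apply Lemma 3.3 to each $u_\theta$, and use (3.4) in the bias coordinate. ∎

**Proof of Lemma 3.6.** Write $f_{\tau,\mathcal T}$ as in (2.2), and let $u$ be the extension of one coordinate of $U_\theta$ given by Lemma 2.4. Discarding $\sum_{k>K}\Delta_ku$ changes $u$ by at most $CB2^{-K/2}$ in $L_2$. By (2.3), this gives the error bound.

Since $\|(\Delta_ku)'\|_2\le2^k\|\Delta_ku\|_2$, Lemma 3.3 represents the retained part with a density bounded by

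$$C\sum_{k\le K}\frac{2^{k/2}\|\Delta_ku\|_2}{a_k}\le\frac{CB}{\min_{k\le K}a_k}.$$

This holds for every $\theta$ and every coordinate, so (3.4) gives $\mathcal T'$. ∎

**Proof of Theorem 1.3.** Take $\epsilon=1$ and $\delta\le1/2$.

*Upper bounds.* Any $f\in\mathcal C(1,\delta)$ satisfies $|f(x)-f(y)|\le1+\|x-y\|/\delta$. Hence the function $x\mapsto\inf_{\|y\|\le1}(f(y)+\|x-y\|/\delta)$ is within 1 of $f$ on the ball. Multiplying it by a cutoff gives a function $g$ supported in the ball of radius 2, whose sup norm and Lipschitz constant are at most $C/\delta$.

Take $r=c\delta$ small enough that $\|g-g*G_r\|_\infty\le1$. Then $g*G_r$ is uniformly within 2 of $f$ on the ball. For $j\in\{d-1,d\}$,

$$\|g*G_r\|_{H^j}\le Cr^{1-j}\|g\|_{H^1}\le C\delta^{-j}.$$

Lemma 3.5 now gives

$$M_\sigma(\delta)\le C\delta^{-(d-1/2)}/a_k,\qquad k=\lceil\log_2(1/\delta)\rceil.\tag{A.6}$$

Choosing $\gamma=1$, $a_k=1$, and all other terms zero proves the upper bound in part 2.

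For the ReLU, (A.5) shows that $g*G_r$ has profiles $u_\theta=K_r*R_\theta g$, where $\hat K_r(\omega)=c_d|\omega|^{d-1}e^{-r^2\omega^2/2}$. Since $\hat K_1\in H^1$, we have $K_1\in L_1$, and so $\|K_r\|_1=Cr^{1-d}$. The function $R_\theta g$ has sup norm and Lipschitz constant at most $C/\delta$. Thus $\|u_\theta\|_\infty+\|u_\theta'\|_\infty\le C\delta^{-d}$. Equations (A.4) and (3.4) prove the upper bound in part 1.

*Lower bounds.* Given any activation $\sigma$, take $\xi_k$ and $\alpha_k$ from Lemma 2.1, and set

$$A:=4/c_0,\qquad f_k:=A\cos(\xi_k^\top\cdot),\qquad\delta_k:=1/(A2^{k+1}).$$

Then $f_k\in\mathcal C(1,\delta)$ for every $\delta\le\delta_k$. For such $\delta$,

$$M_\sigma(\delta)\ge B_\sigma(f_k,4)\ge c\,2^{k(d-1/2)}/\alpha_k.\tag{A.7}$$

In the case of bounded variation, the right side may be replaced by $c\,2^{kd}/(1+V)$. For $\delta\le\delta_0$, choose $k$ with $\delta_{k+1}<\delta\le\delta_k$. Since $\alpha_k\le1$, both lower bounds follow. ∎

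**Proof of Theorem 1.4.** *1 implies the other claims.* Take $a_k=c/\ell(k+1)$, with $c$ chosen so that $\sum_ka_k^2\le1$. Let $\sigma$ be the activation of Lemma 3.3, which does not depend on $d$. Claim 2 follows from (A.6) and the doubling property of $\ell$.

For claim 3, if $B=0$ then $\|f\|_{L_2(P)}\le\epsilon$, and the zero transport suffices. Otherwise take a transport for $\tau$ with norm at most $2B$ and error at most $\epsilon$. Apply Lemma 3.6 with $K=\lceil2\log_2(2+CB/\epsilon)\rceil$. The added error is at most $\epsilon$, and the new norm is at most

$$CB\,\ell(K+1)\le C'B\,\ell\big(\log_2(2+B/\epsilon)\big).$$

The claim about $h*G_r$ follows from Lemma 3.5 with $k=\lceil\log_2(1/r)\rceil$, since $\|h*G_r\|_{H^j}\le Cr^{-j}\|h\|_{L_2}$.

*2 implies 1.* Comparing claim 2 with (A.7) at $\delta=\delta_k$ gives $1/\alpha_k\le C\ell(k)$ for all $k\ge1$. Hence $\sum_k\ell(k)^{-2}\le C\sum_k\alpha_k^2<\infty$.

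*3 implies 1.* Let $f_k$ and $\alpha_k$ be as in (A.7), for the activation $\sigma$ of claim 3. By (A.6), for each $k\ge1$ there is an activation $\tau_k$ with $B_{\tau_k}(f_k,2)\le C2^{k(d-1/2)}$, where $C$ does not depend on $k$. Claim 3 with $\epsilon=2$ gives

$$c\,2^{k(d-1/2)}/\alpha_k\le B_\sigma(f_k,4)\le C2^{k(d-1/2)}\ell(k).$$

As before, $\sum_k\ell(k)^{-2}<\infty$.

Finally, take the targets $f_k$ associated with the ReLU. They satisfy $B_{\sigma_{\rm r}}(f_k,4)\ge c\,2^{kd}$, whereas some $\tau_k$ reaches error 2 within the budget $B=C2^{k(d-1/2)}$. The ratio is at least $cB^{1/(2d-1)}$, which is the polynomial overhead stated after the theorem. ∎
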